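# Sequential Information Maximization: For Which Hypothesis Classes is Greedy Near-optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to gather information under a budget is to pick, at each step, the test with the largest mutual information with the unknown hypothesis. Chen, Hassani, Karbasi and Krause (2015) proved that under persistent noise this greedy policy competes with the best adaptive policy, up to a factor that grows as log n for n hypotheses. We replace log n by a new combinatorial parameter of the hypothesis class, its *forest dimension* Δ. It is at most the Littlestone dimension and at most twice the star number, and it can be finite when both are infinite. For binary labels seen through a common channel, the factor becomes O((Δ+1) log k + log(1/δ)), where k is the budget and δ the additive error. Without noise it becomes 2Δ+3, with no additive error. We also prove lower bounds for every binary class. They yield a trichotomy: for a fixed channel with positive transition probabilities and fixed δ, the best possible factor is Θ(1), Θ(log k) or Θ(k), and the star number and the forest dimension decide which.

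**Keywords:** Active learning, Information theory, Littlestone dimension

## 1. Introduction

In experimental design, diagnosis and active learning, one runs a few tests in order to learn about a hidden hypothesis $Y$. Each test may depend on earlier outcomes, and planning the whole sequence is intractable in general. The usual remedy is the *most informative selection policy*, which always runs the test that reduces the expected entropy of $Y$ the most (Lindley, 1956; MacKay, 1992).

Chen et al. (2015) analyzed this policy under *persistent* noise, where repeating a test returns the same answer. Their Theorem 2 states that

$$\mathbb I(\pi_{\mathsf{Greedy}[k']};Y)\ \ge\ \big(\mathbb I(\pi_{\mathsf{OPT}[k]};Y)-\delta\big)\Big(1-\exp\Big(-\frac{k'}{k\Lambda}\Big)\Big)\tag{1}$$

with $\Lambda=7\max\{\log_2 n,\log_2(1/\delta)\}/S_{\min}$, information being measured in bits. Here $n$ is the number of hypotheses and $S_{\min}$ is the separability of the noise channels.

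This guarantee sees the hypothesis class only through its size. For an infinite class it deteriorates without bound as the pool of tests grows, even for thresholds on a line. It is therefore natural to ask which classes admit a guarantee that is uniform over all pools and priors, and how strong that guarantee can be.

**Our contribution.** We introduce the forest dimension and prove (1) with a factor that depends on this dimension in place of $n$ (Theorem 2). The theorem covers the full model of Chen et al. and implies their bound up to an absolute constant. We then show that the new parameter is necessary for each binary class separately (Theorem 3). Together, these results determine the growth rate in $k$ of the best factor in (1) for every binary class, under any fixed channel with positive entries (Corollary 4). Without noise, the worst-case approximation ratio of the greedy policy equals the forest dimension up to logarithmic factors (Theorem 5).

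## 2. Related Work

**Greedy Information Gathering.** The closest work is Chen et al. (2015). We use their model and their reduction of (1) to a one-step inequality. Our lower bounds develop their "treasure hunt" example, in which decoy tests distract the greedy policy. Chattopadhyay et al. (2024) obtain stronger bounds by assuming that a roughly balanced test is available at every step. Gan et al. (2021) and Jia et al. (2024) study the cost of identifying $Y$ from noisy tests, using other selection rules.

**The Noise-free Setting.** With binary noise-free tests, the greedy policy is generalized binary search. Under a uniform prior, its approximation ratio for identifying $Y$ is $\Theta(\log n/\log C_{\mathrm{OPT}})$ in the worst case, where $C_{\mathrm{OPT}}$ is the optimal cost (Li et al., 2020). Nowak (2011) and Mussmann and Liang (2018) give geometric conditions under which it needs only $O(\log n)$ tests. We know of no earlier characterization of the classes on which greedy information maximization is competitive.

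**Combinatorial Dimensions.** The Littlestone dimension governs online learning (Littlestone, 1988), and the star number governs pool-based active learning (Hanneke and Yang, 2015). No infinite binary class has both finite (Hanneke, 2024). Finite forest dimension is a common relaxation of the two conditions.

**Tools.** Our upper bound uses the experts of Ben-David et al. (2009), the normalized maximum likelihood distribution of Shtarkov (1987), and adaptive subadditivity of the Hellinger distance (Jayram, 2009; Foster et al., 2024). Mixing in a dominating distribution to compare relative entropy with Hellinger distance is also a standard device (see Yang and Barron, 1999).

## 3. Preliminaries

From here on, information is measured in nats.

### 3.1. Basic Model

Let $\mathcal H$ be a class of functions from a set $\mathcal U$ of *points* to a set of *labels* $[q]$, with $q\ge2$. An *instance over $\mathcal H$* has a set $\mathcal Y\subseteq\mathcal H$ of $n$ hypotheses, a prior $Y\sim\mu$ on $\mathcal Y$, and tests $e\in[m]$. Test $e$ has a point $u_e$ and a channel $W_e$ with finite output alphabet. Its outcome $X_e$ is obtained by passing the label $D_e=Y(u_e)$ through $W_e$. Outcomes are conditionally independent given $Y$, and each is drawn only once. Different tests may share a point.

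Every instance of Chen et al. has this form with $\mathcal U=[m]$, after merging hypotheses with identical labels. Merging does not change the information that any test or policy provides. For the same reason, priors on infinite classes are covered.

### 3.2. Policies

A policy $\pi$ of length $k$ adaptively selects at most $k$ tests. Its *transcript* $\psi_\pi$ lists these tests and their outcomes, and $\mathbb I(\pi;Y)=\mathbb I(\psi_\pi;Y)$. The policy $\pi_{\mathsf{OPT}[k]}$ maximizes this quantity. It may be taken deterministic, by conditioning on the random seed.

After a history $\psi$, the greedy policy selects an unused test maximizing $\mathbb I(X_e;Y\mid\psi)$, with ties broken by any fixed rule. We write $\pi_{\mathsf{Greedy}[k']}$ for its first $k'$ steps.

### 3.3. Parameters of the Noise

Let $C_e$ be the capacity of $W_e$ and let $C_{\max}=\max_eC_e$. Let $\rho\in[1,\infty]$ be the least number such that

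$$C_e\big(1-\max_a p(a)\big)\le\rho\,\mathbb I(D_e;X_e)\tag{2}$$

for every test $e$ and every distribution $p$ of $D_e$. Given $k$ and $\delta$, let $J$ be the least positive integer such that no capacity lies in $(\delta/(2k),\,2^{-J}C_{\max}]$. The noise enters our bound only through

$$\gamma=\rho J.$$

For binary labels, $\rho=1$. Indeed, $p$ is a mixture in which the capacity-achieving input has weight $\min_ap(a)$, and mutual information is concave in the input distribution. Hence **$\gamma=1$ for binary labels and a common channel**, whatever the noise level.

### 3.4. Forests in a Hypothesis Class

A *shattered tree* of depth $d$ is a complete binary tree of that depth with three properties. Each internal node carries a point. The two edges leaving a node carry different labels. Each leaf carries a hypothesis that gives every point on its path the label of the edge taken. The Littlestone dimension $\mathrm{Ldim}(\mathcal H)$ is the supremum of the depths of such trees.

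Given a labeling $b:\mathcal U\to[q]$, not necessarily in $\mathcal H$, we say that $h$ *deviates* at $u$ if $h(u)\ne b(u)$. A *star* of size $t$ consists of a labeling, points $u_1,\dots,u_t$ and hypotheses $h_1,\dots,h_t$ such that $h_i$ deviates at $u_j$ exactly when $i=j$. The star number $\mathfrak s$ is the supremum of the sizes of stars. Requiring $b\in\mathcal H$ would change it by at most one.

**Definition 1 (Forest dimension)** *An $(s,d)$-forest consists of a labeling $b$ and a finitely supported distribution over shattered trees of depth $d$, with the following property. If $h$ is the hypothesis at a uniform leaf of a random tree, then*

$$\Pr(h\text{ deviates at }u)\le 1/s$$

*for every point $u$ occurring in any of the trees. The forest dimension $\Delta$ of $\mathcal H$ is the supremum of the integers $d\ge1$ for which a $(d,d)$-forest exists, and is $0$ if there is none.*

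Informally, each tree of a forest holds much information, while each single point is almost constant.

An $(s,d)$-forest yields an $(s',d')$-forest whenever $s'\le s$ and $d'\le d$. To see this, cut each tree at depth $d'$ and give each new leaf the hypothesis of a uniformly random leaf below it. Clearly $\Delta\le\mathrm{Ldim}(\mathcal H)\le\log_2|\mathcal H|$. Appendix A shows that

$$\text{there is no }(2\mathfrak s+1,1)\text{-forest, and hence }\Delta\le2\mathfrak s.\tag{3}$$

**Example 1** *Consider three classes on the real line.*

- *Thresholds have $\mathfrak s=2$.*
- *The functions that differ from a threshold in at most $a\ge1$ points have infinite star number and infinite Littlestone dimension. However, $\Delta\le\max\{32,10a\}$ (Appendix A).*
- *Intervals have VC dimension $2$ and $\Delta=\infty$. Take $b=0$, place a shattered tree of depth $d$ in each of $d$ disjoint regions, and choose a region uniformly.*

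## 4. Main Result

**Theorem 2** *Consider any instance over $\mathcal H$, any $k,k'\ge1$ and any $\delta>0$. Let $s\ge1$ and $d\ge0$ be integers such that $\mathcal H$ has no $(s,d+1)$-forest. Then (1) holds with*

$$\Lambda=20+16\ln\Big(1+\frac2\delta\Big)+16\min\big\{\,d\ln(kq)+\gamma s,\ \ k\ln q,\ \ \ln n\,\big\}.\tag{4}$$

*In particular, one may take $(s,d)=(\Delta+1,\Delta)$ if $\Delta<\infty$, and $(s,d)=(2\mathfrak s+1,0)$ if $\mathfrak s<\infty$.*

The theorem applies to every instance, since we may take $\mathcal H=\mathcal Y$. As $S_{\min}\le1$, the last term of the minimum recovers the bound of Chen et al. up to an absolute constant. Our subject is the first term, which involves neither $n$ nor $m$.

For binary labels, a common channel and fixed $\delta$, this term gives $\Lambda=O(1)$ for thresholds and $\Lambda=O(a\log k)$ for thresholds with $a$ exceptions. For unit-norm linear classifiers with margin $\kappa$ on a pool in the unit ball, the Perceptron bound gives $\Delta\le\kappa^{-2}$. Thus $\Lambda=O(\kappa^{-2}\log k)$ in every dimension.

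The next theorem is a converse for each individual class. Call a binary-input channel *regular* if its two rows are distinct and all its entries are positive. Every binary symmetric channel with flip probability in $(0,1/2)$ is regular.

**Theorem 3** *For every regular channel $W$ there are constants $B,c,k_0>0$ with the following property. Let $\mathcal H$ be a binary class and let $k'\ge k\ge k_0$. In each of the cases*

*(a) $\mathfrak s\ge2k'+1$ and $\Phi=\ln k$,*

*(b) $\Delta\ge200k'$ and $\Phi=k/\ln^2k$,*

*(c) $\Delta=\infty$ and $\Phi=k$,*

*there is an instance over $\mathcal H$, with all channels equal to $W$, such that*

$$\mathbb I(\pi_{\mathsf{Greedy}[k']};Y)\le B\qquad\text{and}\qquad\mathbb I(\pi_{\mathsf{OPT}[k]};Y)\ge c\,\Phi\,k/k'.$$

**Corollary 4** *Fix a binary class $\mathcal H$, a regular channel $W$ and $\delta>0$. Let $\Lambda^*(k)$ be the least $\Lambda\ge1$ for which (1) holds for all $k'$ and all instances over $\mathcal H$ with channel $W$. As $k\to\infty$,*

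$$\Lambda^*(k)=\begin{cases}\Theta(1)&\text{if }\mathfrak s<\infty,\\ \Theta(\log k)&\text{if }\mathfrak s=\infty\text{ and }\Delta<\infty,\\ \Theta(k)&\text{if }\Delta=\infty.\end{cases}$$

**Proof** The upper bounds follow from Theorem 2 with $\gamma=1$. For the lower bounds, apply Theorem 3(a) or (c) with $k'=k$. Since $1-\exp(-1/\Lambda)\ge1/(1+\Lambda)$, inequality (1) forces $1+\Lambda\ge(c\Phi-\delta)/B$. ■

The lower bounds use only $k'=k$. The same three rates therefore describe the approximation ratio at equal budgets, with additive error $\delta$. They also describe the budget ratio $k'/k\ge1$ needed to guarantee half of $\mathbb I(\pi_{\mathsf{OPT}[k]};Y)-\delta$, because Theorem 3 then forces $k'/k\ge c\Phi/(2B+\delta)$.

Without noise, the middle regime disappears.

**Theorem 5** *Let $\mathcal H$ be binary and let $X_e=D_e$ for all tests. If $\Delta<\infty$, then (1) holds with $\delta=0$ and $\Lambda=2\Delta+3$. The supremum of $\mathbb I(\pi_{\mathsf{OPT}[k]};Y)/\mathbb I(\pi_{\mathsf{Greedy}[k]};Y)$ over all $k$ and all such instances is at most $2\Delta+4$ and is $\Omega(\Delta/\log^2\Delta)$. It is infinite if $\Delta=\infty$.*

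We prove Theorem 2 in Section 5, the upper bounds of Theorem 5 in Appendix B, and all lower bounds in Appendix C.

**Discussion.** First, $\gamma$ can be bounded through $S_{\min}$, the least squared total variation distance between two rows of any channel. Lemma 7 of Chen et al. states that $\mathbb I(D_e;X_e)\ge\frac12S_{\min}(1-\max_ap(a))$ bits. This gives $\rho\le2\log_2(q)/S_{\min}$. For binary labels and arbitrary test-dependent channels, this lemma and the definition of $J$ give

$$\gamma\le\min\{3+\log_2(1/S_{\min}),\ 2+\log_2(1+k/\delta)\}.$$

Second, Example 1 has one class in each regime of Corollary 4. All three have finite VC dimension, so finite VC dimension does not decide the regime.

Third, our lower bounds concern binary labels, and the noisy ones use several tests at the same point, as does the example of Chen et al. We do not close the logarithmic gap in Theorem 5, nor do we determine the class-dependent constants in Corollary 4.

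## 5. Proofs

Theorem 2 rests on a comparison between a whole policy and the best single test.

**Lemma 6** *Let $\Lambda$ be as in (4). Replace the prior by any distribution on $\mathcal Y$, and the tests by any subset of them. Let $g=\max_e\mathbb I(X_e;Y)$ in the resulting instance, with $g=0$ if no tests remain. Then every deterministic policy $\pi$ of length $k$ satisfies*

$$\mathbb I(\pi;Y)\le k\Lambda g+\delta.$$

**Proof of Theorem 2** We follow the reduction of Chen et al. Write $G_\ell=\mathbb I(\pi_{\mathsf{Greedy}[\ell]};Y)$, and condition on the greedy history $\psi$ after $\ell$ steps. The unused tests remain conditionally independent given $Y$, with the same channels.

Now run $\pi_{\mathsf{OPT}[k]}$ from its beginning, reading from $\psi$ the outcomes of tests already performed. This is a policy of length $k$ on the unused tests, so Lemma 6 applies to it under the posterior. The average of $g$ over $\psi$ is $G_{\ell+1}-G_\ell$. The chain rule therefore gives

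$$\mathbb I(\pi_{\mathsf{OPT}[k]};Y)\le G_\ell+k\Lambda(G_{\ell+1}-G_\ell)+\delta.$$

The gaps $r_\ell=\mathbb I(\pi_{\mathsf{OPT}[k]};Y)-\delta-G_\ell$ thus satisfy $r_{\ell+1}\le(1-1/(k\Lambda))r_\ell$. If $r_0\ge0$, iteration proves (1). If $r_0<0$, then (1) is trivial. ■

### 5.1. Proof of Lemma 6

Discard hypotheses of probability zero, and assume $C_{\max}>0$, since otherwise no policy gains information. The numbers $C_{\max}$, $\rho$ and $J$ keep their values from the full instance. Let $P_y$ be the law of the transcript of $\pi$ given $Y=y$. For distributions $P$ and $Q$, put $\mathsf h(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and recall that $\mathsf h(P,Q)\le D_{\rm KL}(P\|Q)$.

The proof has four steps. The first two reduce the lemma to finding a simple approximation of the laws $P_y$. The last two construct one from the absence of forests.

**Step 1: A reference law.** Let $Q$ be the law of the transcript when each selected test is answered independently from the marginal distribution of $X_e$. We use the following form of Hellinger subadditivity, proved for completeness in Appendix A.

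**Lemma 7** *Let $P$ and $Q$ be laws of a finite sequence of finite-valued observations. Let $P_t\ll Q_t$ be their conditional laws at time $t$ given the past. Then $\mathsf h(P,Q)\le4\,\mathbb E_Q\sum_t\mathsf h(P_t,Q_t)$.*

For a fixed test, the prior average of $\mathsf h$ between its conditional and marginal laws is at most $\mathbb I(X_e;Y)\le g$. Since $Q$ does not depend on $y$, Lemma 7 gives

$$\mathbb E\,\mathsf h(P_Y,Q)\le4kg.\tag{5}$$

**Step 2: From Hellinger distance to information.** Let $(R_y)_{y\in\mathcal Y}$ be any distributions on transcripts, and put $N=\sum_\psi\max_yR_y(\psi)\ge1$. We claim that

$$\mathbb I(\pi;Y)\le\Big(20+16\ln\Big(1+\frac2\delta\Big)+16\ln N\Big)kg+\mathbb E\,D_{\rm KL}(P_Y\|R_Y)+\frac\delta2.\tag{6}$$

Let $\eta=\delta/(2+\delta)$, and define the distribution $M=(1-\eta)Q+(\eta/N)\max_yR_y$. Fix $y$, write $P=P_y$ and $R=R_y$, and let $A=\{\psi:P(\psi)>4Q(\psi)\}$.

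For $0\le z\le2$ we have

$$z^2\ln z^2\le2z^2(z-1)=z^2-1+(2z+1)(z-1)^2\le z^2-1+5(z-1)^2.$$

Apply this on $A^c$ with $z=\sqrt{P/Q}$. Since $P(A^c)\le Q(A^c)$ and $M\ge(1-\eta)Q$,

$$\sum_{A^c}P\ln\frac PM\le5\sum_{A^c}(\sqrt P-\sqrt Q)^2+\ln\frac1{1-\eta}.$$

On $A$, use $M\ge\eta R/N$. The terms $P\ln(P/R)-P+R$ are nonnegative, and their sum over all transcripts is $D_{\rm KL}(P\|R)$. Hence

$$\sum_AP\ln\frac PM\le P(A)\Big(1+\ln\frac N\eta\Big)+D_{\rm KL}(P\|R).$$

Moreover, $P(A)\le4\sum_A(\sqrt P-\sqrt Q)^2$ and $\ln\frac1{1-\eta}\le\delta/2$. Adding the two parts,

$$D_{\rm KL}(P\|M)\le\Big(5+4\ln\frac N\eta\Big)\mathsf h(P,Q)+D_{\rm KL}(P\|R)+\frac\delta2.$$

Now (6) follows from (5) and the inequality $\mathbb I(\pi;Y)\le\mathbb E\,D_{\rm KL}(P_Y\|M)$.

Take first $R_y=P_y$. Then $N\le n$. Also, each number $P_y(\psi)$ is the probability of $\psi$ when some fixed sequence in $[q]^k$ is fed to the successive channels, so $N\le q^k$. Here and below, a label outside the input alphabet of a channel is replaced by a fixed valid one. This proves the lemma for the last two terms of the minimum in (4). For the first term we may assume $\rho<\infty$.

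**Step 3: Removing a light set of hypotheses.** If every point is nearly constant under the prior, then a set of small probability meets all deep trees.

**Lemma 8** *Suppose $\mathcal H$ has no $(s,d+1)$-forest. Let $V$ be a finite set of points and $b$ a labeling such that $\Pr(Y\text{ deviates at }u)\le p$ for all $u\in V$. Then there is $T\subseteq\mathcal Y$ with $\mu(T)\le sp$ such that $\mathcal Y\setminus T$ has Littlestone dimension at most $d$ on $V$.*

**Proof** Consider the finitely many shattered trees of depth $d+1$ with points in $V$ and leaves in $\mathcal Y$. If there are none, take $T=\emptyset$.

Otherwise, consider the zero-sum game in which the minimizer picks such a tree and the maximizer picks $u\in V$. The payoff is the fraction of leaves that deviate at $u$. The value exceeds $1/s$, because a mixed strategy holding the payoff to at most $1/s$ would be an $(s,d+1)$-forest.

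By the minimax theorem, there is a distribution $w$ on $V$ for which the function

$$f(y)=w(\{u:y\text{ deviates at }u\})$$

has average greater than $1/s$ over the leaves of every tree. Thus every tree has a leaf in $T=\{y:f(y)>1/s\}$. Since $\mathbb Ef(Y)\le p$, Markov's inequality gives $\mu(T)\le sp$. ■

Let $b(u)$ be a most likely value of $Y(u)$. For $0\le j\le J$, put $c_j=2^{-j}C_{\max}$ and $E_j=\{e:C_e>c_j\}$. By (2), $Y$ deviates at the point of any test in $E_j$ with probability at most $\rho g/c_j$. Lemma 8 gives sets $T_j$ with

$$\mu(T_j)\le s\rho g/c_j\tag{7}$$

such that $\mathcal Y\setminus T_j$ has Littlestone dimension at most $d$ on the points of $E_j$. As $E_0$ is empty, we take $T_0=\emptyset$.

**Step 4: The approximating laws.** Let $O_e$ be the capacity-achieving output distribution of $W_e$. Every row satisfies $D_{\rm KL}(W_e(\cdot\mid a)\|O_e)\le C_e$ (Gallager, 1968, Theorem 4.5.1).

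Let $j(y)$ be the largest $j\le J$ with $y\notin T_j$. Define $R_y$ by answering tests in $E_{j(y)}$ from $W_e(\cdot\mid y(u_e))$ and all other tests from $O_e$. By the chain rule, $D_{\rm KL}(P_y\|R_y)$ is at most $k$ times the largest capacity outside $E_{j(y)}$.

If $j(y)=J$, this is at most $\delta/2$, by the definition of $J$. If $j(y)=j<J$, it is at most $kc_j$, and $y\in T_{j+1}$. By (7),

$$\mathbb E\,D_{\rm KL}(P_Y\|R_Y)\le\frac\delta2+\sum_{j<J}kc_j\,\mu(T_{j+1})\le\frac\delta2+2\gamma s\,kg.\tag{8}$$

It remains to bound $N$. A class of Littlestone dimension at most $d$ has a deterministic online predictor that makes at most $d$ mistakes on any sequence labeled by one of its members (Littlestone, 1988; Daniely et al., 2015, for $q>2$). Fix such a predictor for each $\mathcal Y\setminus T_j$ on the points of $E_j$, extended arbitrarily to inconsistent sequences.

An *expert* consists of an index $j$, a set of at most $d$ rounds, and a nonzero shift modulo $q$ for each of these rounds. It answers tests outside $E_j$ from $O_e$. On a test in $E_j$, it takes the predictor's label and applies the shift for that round, if there is one. It passes the result through $W_e$, and also reports it to the predictor as the true label.

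Each expert defines a distribution on transcripts. The number of experts is at most

$$(J+1)\sum_{i\le d}\binom ki(q-1)^i\le(J+1)(kq)^d.$$

For any $y$ and $\psi$, consider the expert with index $j(y)$ that corrects exactly the predictor's mistakes on $y$ along $\psi$. It assigns probability $R_y(\psi)$ to $\psi$. So $\max_yR_y$ is bounded pointwise by the sum of the experts' distributions, and $N\le(J+1)(kq)^d$.

Insert this bound and (8) into (6). Since $16\ln(J+1)+2\gamma s\le(16\ln2+2)\gamma s\le16\gamma s$, the lemma follows. ■

## Appendix A. Supplemental Proofs

**Proof of Lemma 7** Work under $Q$. Let $Z_t=Z_{t-1}\xi_t$ be the square root of the likelihood ratio after $t$ observations, with $Z_0=1$. Put $a_t=\mathsf h(P_t,Q_t)/2$. Given the past, $\mathbb E\xi_t^2=1$ and $\mathbb E\xi_t=1-a_t$.

The function $F(z)=(\max\{2-z,0\})^2$ is nonincreasing. With $z=\min\{Z_{t-1},2\}$,

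$$\mathbb E[F(Z_t)\mid\text{past}]\le\mathbb E[(2-z\xi_t)^2\mid\text{past}]=(2-z)^2+4za_t\le F(Z_{t-1})+8a_t.$$

Also $F(z)\ge3-2z$ for all $z\ge0$. The final value $Z$ therefore satisfies

$$\mathsf h(P,Q)=2-2\,\mathbb EZ\le\mathbb EF(Z)-1\le8\,\mathbb E\sum_ta_t.\qquad■$$

**Proof of (3)** Consider an $(s,1)$-forest. Let $V$ be a minimal set of its points such that every leaf that deviates at some point of the forest also deviates on $V$. By minimality, for each $v\in V$ some leaf deviates at $v$ and nowhere else in $V$. Hence $|V|\le\mathfrak s$.

A random leaf deviates at its own root with probability at least $1/2$. The union bound gives $1/2\le|V|/s$, so $s\le2\mathfrak s$. ■

**Proof of the bound in Example 1** Consider a $(d,d)$-forest with $d>32$, and number its points $1,2,\dots$ in increasing order. On these points, write the random leaf as $i\mapsto\mathbb 1\{i>t\}$ with at most $a$ exceptions. Let $t_0$ be an integer median of $t$, and let $t'$ belong to an independent leaf.

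If $t\le t_0$ and $t'\ge t_0+4a$, the two leaves disagree on at least $2a$ of the $4a$ points following $t_0$. They disagree at any fixed point with probability at most $2/d$. Therefore $\frac12\Pr(t'\ge t_0+4a)\cdot2a\le8a/d$. The same argument applies on the left, so $\Pr(|t-t_0|\ge4a)\le16/d<1/2$.

Thus, with probability greater than $1/2$, the leaf differs from $\mathbb 1\{i>t_0\}$ at fewer than $5a$ points. But along its own path, whose points are distinct, the number of differences is Binomial$(d,1/2)$. This number is at least $d/2$ with probability at least $1/2$. Hence $d<10a$. ■

## Appendix B. The Upper Bound Without Noise

Suppose there is no $(s,d+1)$-forest. We show that $\mathbb I(\pi;Y)\le(s+d+2)kg$ for every prior, every set of tests and every deterministic policy $\pi$ of length $k$. The reduction in Section 5, with $(s,d)=(\Delta+1,\Delta)$, then proves the first claim of Theorem 5. The ratio $2\Delta+4$ follows from $1-\exp(-1/\Lambda)\ge1/(1+\Lambda)$.

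Let $b$ give the most likely labels, and let $p\le1/2$ be the largest probability of deviation at a test. Then $g=h_2(p)\ge2p\ln2$, where $h_2$ is the binary entropy. Take $T$ from Lemma 8.

Let $F$ be the first round in which $\pi$ sees a deviation, with $F=0$ if there is none. This variable is determined by the at most $k$ tests on the deviation-free path of $\pi$. Hence $\mathbb H(F)\le kg$ and $\sigma:=\Pr(F\ne0)\le\min\{1,kp\}$.

If $F=0$, the transcript is fixed. Hypotheses in $T$ produce at most $2^k$ transcripts. Hypotheses outside $T$ produce at most $(k+1)^d$, since their transcripts are determined by the rounds in which the online predictor errs. Reveal $F$, then reveal whether $Y\in T$ in case $F\ne0$, and finally reveal the transcript. This gives

$$\mathbb I(\pi;Y)=\mathbb H(\psi_\pi)\le kg+\sigma\ln2+spk\ln2+\sigma d\ln(k+1).$$

The second and third terms total at most $(1+s)kg$. It remains to show that $\sigma\ln(k+1)\le kg$.

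If $p\le1/(k+1)$, this follows from $\sigma\le kp$ and $g\ge p\ln(1/p)$. Otherwise $kg\ge k\,h_2(1/(k+1))\ge\ln(k+1)$, because a uniform variable with $k+1$ values is determined by $k$ of its indicators. ■

## Appendix C. Examples in Every Class

### C.1. The construction strategy

We look inside $\mathcal H$ for *legs*, which hold much information but are individually unlikely, and for *decoys*, which look slightly more attractive and reveal little.

A *$(\theta,L)$-trap* consists of a labeling $b$, together with $k'+1$ decoys and $k$ legs. Decoy $j$ is a hypothesis $z_j$ with a point $v_j$. Leg $i$ is a finitely supported distribution $\nu_i$ on $\mathcal H$, with a finite set of points $U_i$ and an *entry* $u_i\in U_i$. Writing $U=\bigcup_iU_i$, we require the following.

- **(T1)** Each $z_j$ deviates at $v_j$, at no other decoy point, and nowhere in $U$.
- **(T2)** Each hypothesis in the support of $\nu_i$ deviates at $u_i$, at no other entry, and at no decoy point.
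- **(T3)** For each $u\in U$, we have $\sum_i\nu_i(\{h:h\text{ deviates at }u\})\le\theta$.
- **(T4)** Under the prior $\nu_i$, some policy gains at least $L$ nats from $\lfloor k/2\rfloor$ tests with channel $W$ at points of $U_i$.

Conditions (T2) and (T3) force $\theta\ge1$. Throughout this appendix, $k$ is sufficiently large, and all constants depend only on $W$.

**Lemma 9** *A $(\theta,L)$-trap yields an instance with*

$$\mathbb I(\pi_{\mathsf{Greedy}[k']};Y)\le B\qquad\text{and}\qquad\mathbb I(\pi_{\mathsf{OPT}[k]};Y)=\Omega\Big(\frac{k}{k'}\cdot\frac{L+\ln k}{\theta}\Big).$$

**Proof** Let $C$ be the capacity of $W$, and let $B$ be the larger of the two relative entropies between its rows. A test with deviation probability $p$ has gain at most $Bp$, by comparison with the row of the label given by $b$. If $p\le1/2$, its gain is at least $Cp$, by (2).

Choose a set $A$ of outputs with $a_1=W(A\mid1)>a_0=W(A\mid0)$. On seeing $x$, report $1$ with probability $\frac12+\frac12\mathbb 1_A(x)-\frac14(a_0+a_1)$. For either input, this *report* is correct with probability $(1+\beta)/2$, where $\beta=(a_1-a_0)/2$.

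*The instance.* Put $r=\lfloor\beta k/4\rfloor$ and $w=2B\theta/C$. The prior is proportional to $\sum_{i\le r}\nu_i$ plus a mass $w$ on each $z_j$. There is one test at each decoy point, and there are $k$ tests at each point of $U$. The legs have total probability

$$\tau=\frac r{r+w(k'+1)}=\Omega\Big(\frac k{\theta k'}\Big).$$

*The greedy policy.* Suppose fewer than $k'$ tests have been made, all at decoy points. At least two decoys are untested. These decoys and all leg hypotheses have the same likelihood, so each untested decoy has the same posterior probability $x$, with $0<x\le1/2$. Its test has gain at least $Cx$.

By (T1) and (T3), a test in $U$ has gain at most $B\theta x/w=Cx/2$. By induction, the greedy policy tests only decoys. By conditional independence, all decoy tests together give at most $\sum_jB\mu(z_j)\le B$ nats.

*A better policy.* Spend $\lceil k/2\rceil$ tests on the entries $u_1,\dots,u_r$ in order. For $i<r$, move from $u_i$ to $u_{i+1}$ as soon as the reports at $u_i$ that agree with $b$ outnumber the others. Let $\hat K$ be the index reached. Then run the policy of (T4) for leg $\hat K$ on unused tests.

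Condition on $Y$ lying in a leg, and let $K$ be the index of that leg, which is uniform on $[r]$. By (T2), the random walk at each entry before $u_K$ ends after $1/\beta$ steps in expectation. Since $r/\beta\le k/4$, Markov's inequality shows that $u_K$ is reached with probability at least $1/2$. The walk at $u_K$ never ends with probability $1-\frac{1-\beta}{1+\beta}\ge\beta$. Hence $\Pr(\hat K=K)\ge\beta/2$.

By Fano's inequality, the first phase gives at least $\frac\beta2\ln r-\ln2$ nats about $K$. Given $K$, this phase is independent of $Y$. The second phase therefore gives at least $\frac\beta2L$ nats about $Y$, conditionally on $K$ and the first phase. Membership in a leg and the index $K$ are functions of $Y$, so the chain rule yields

$$\mathbb I(\pi_{\mathsf{OPT}[k]};Y)\ge\tau\Big(\frac\beta2(\ln r+L)-\ln2\Big).\qquad■$$

### C.2. Details of the examples

By Lemma 9, Theorem 3 follows once we find a suitable trap in each case.

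**Case (a).** A star of size $2k'+1$ contains a $(1,0)$-trap in which each leg is a single hypothesis with a single point.

**Case (b).** We construct a trap with $\theta=O(\ln k)$ and $L=\Omega(k/\ln k)$. Put $d=\lfloor\beta^2k/(8\ln k)\rfloor$ and $\alpha=1/50$, and take a $(200k',d+1)$-forest.

A *random branch* is obtained by drawing a tree from the forest and keeping the depth-$d$ subtree below the root edge that disagrees with $b$. Its entry is the point at the original root. A uniform leaf of a random branch always deviates at its entry. It deviates at any fixed point of the forest with probability at most $2/(200k')=\alpha/(2k')$.

*Step 1: Decoys.* Draw $2k'$ independent pairs $(v_j,z_j)$, each consisting of the entry and a uniform leaf of a random branch. Call decoy $j$ *bad* if $z_j$ deviates at $v_{j'}$ for some $j'\ne j$. This has probability at most $\alpha$. Call a point *spoiled* if some $z_j$ deviates there. A fixed point of the forest is spoiled with probability at most $\alpha$.

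*Step 2: Legs.* Draw $2k'$ further independent branches, with entries $u_i$. At each node whose point is spoiled, keep only one child, chosen uniformly and independently. Let $\nu_i$ be the law of the leaf reached by a random walk down the $i$th pruned branch.

Averaged over the pruning, this walk follows a uniform path of the original branch. Its entry, path and leaf are therefore independent of the decoys. Moreover, the pruned branches are independent given the decoys.

Say that a leaf of leg $i$ *fails* if one of the following holds.

1. It deviates at a decoy point or at the entry of another leg.
2. The entry $u_i$ is spoiled.
3. More than $d/2$ of the points on its path are spoiled.
4. Some point $u$ on its path, or $u=u_i$, has $\sum_{i'\ne i}\nu_{i'}(\{h:h\text{ deviates at }u\})>2\ln k$.

We bound these probabilities over the whole construction and a leaf drawn from $\nu_i$. By the union bound and Markov's inequality, the first three are at most $2\alpha$, $\alpha$ and $2\alpha$.

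For the fourth, condition on the decoys, on leg $i$ and on its leaf. For each of the $d+1$ points, the summands are independent, lie in $[0,1]$, and have total mean at most $\alpha$. The exponential of their sum thus has mean at most $\exp(2\alpha)<2$. So the fourth event has probability at most $2(d+1)/k^2\le\alpha$.

Call leg $i$ *bad* if its failing leaves have $\nu_i$-mass greater than $1/2$. The total failure probability is at most $6\alpha$, so a leg is bad with probability at most $12\alpha$.

*Step 3: The trap.* The expected number of bad decoys and bad legs together is at most $26\alpha k'\le k'-1$. Fix an outcome with at most $k'-1$ of them. Keep $k'+1$ decoys and $k$ legs that are not bad.

Condition each retained $\nu_i$ on not failing, which at most doubles its probabilities. Let $U_i$ consist of $u_i$ and the unspoiled points on paths to non-failing leaves. Then (T1) and (T2) hold, and (T3) holds with $\theta=2+4\ln k$.

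For (T4), walk down the pruned branch. If only one child leads to a non-failing leaf, take it. Otherwise the current point lies in $U_i$, and we follow the majority of $\lceil2\beta^{-2}\ln k\rceil$ reports at that point. This uses at most $k/2$ tests. By Hoeffding's inequality, each majority errs with probability at most $1/k$. The true leaf is therefore found with probability at least $1-d/k\ge1/2$.

Every non-failing leaf has at least $d/2$ unspoiled nodes on its path, so its conditioned probability is at most $2^{1-d/2}$. Fano's inequality now gives

$$L\ge\tfrac12(d/2-1)\ln2-\ln2=\Omega(k/\ln k).$$

**Case (c).** We construct a trap with $\theta=1$ and $L=\Omega(k)$. We use a theorem of Shelah and Hodges (see Alon et al., 2019, Theorem 3): for every $t$ there is $d$ such that any binary class of Littlestone dimension at least $d$ contains functions $f_1,\dots,f_t$ and points $x_1,\dots,x_t$ with $f_a(x_l)=1$ exactly when $l\le a$.

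Let $\lambda=\max_{x,a,a'}W(x\mid a)/W(x\mid a')$, put $t=\lceil3\lambda^k\rceil$, and take the corresponding $d$. Draw $2k'+1$ independent trees from an $(s,d)$-forest with $s>(2k'+1)^24^d$. By the union bound, with positive probability no leaf of one tree deviates at a point of another. Fix such trees.

Apply the theorem to the deviation indicators of the leaves of each tree, restricted to that tree's points. Each tree then supplies hypotheses $h_1,\dots,h_t$ and points $x_1,\dots,x_t$ such that $h_a$ deviates at $x_l$ exactly when $l\le a$.

From $k'+1$ of the trees, take the decoy $h_1$ with point $x_1$. From $k$ others, take a leg with the uniform distribution on the $h_a$, the point set $\{x_1,\dots,x_t\}$, and the entry $x_1$. Conditions (T1)–(T3) hold with $\theta=1$.

Within a leg, one observation multiplies a posterior probability by at most $\lambda$. For $k$ steps, all posterior probabilities thus stay at most $1/3$. The deviation probabilities at $x_1,\dots,x_t$ decrease from $1$ to at most $1/3$, in steps of at most $1/3$. One of them lies in $[1/3,2/3]$, and a test there gains at least $C/3$. Hence (T4) holds with $L=\lfloor k/2\rfloor C/3$. This completes the proof of Theorem 3. ■

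**The lower bound in Theorem 5.** Let $\Delta\ge200k$ and $k'=k$. Repeat case (b) with $d=\lfloor k/2\rfloor$, using a single noise-free test in place of each majority. This gives a trap with $\theta=O(\ln k)$ and $L=\Omega(k)$.

In the proof of Lemma 9, take $\beta=1$ and $w=2\theta$. The better policy then gains $\Omega(k/\ln k)$ nats. As $h_2$ is increasing on $[0,1/2]$, the greedy policy tests decoys until it sees a deviation, at which time $Y$ is known. It therefore has at most $k+1$ transcripts and gains at most $\ln(k+1)$ nats.

The ratio is $\Omega(k/\ln^2k)$. Take $k=\lfloor\Delta/200\rfloor$ if $\Delta$ is finite and large, and let $k\to\infty$ if $\Delta=\infty$. ■
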